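# Index statistics of sparse random graphs without replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metz and Stariolo used replicas to derive the characteristic function of the number $\mathcal K$ of eigenvalues below a threshold $\lambda$, for weighted random graphs with prescribed degrees. We give an elementary proof of their formula at all imaginary arguments, that is, for $\langle e^{t\mathcal K}\rangle$ with $t$ real. It covers every degree distribution of finite positive mean, every weight distribution, and all thresholds outside a countable set, which is empty for integer weights. At real arguments of order $N^{-1/2}$ we prove Gaussian behavior, with variance $N\sigma^2(\lambda)+o(N)$ and an explicit prefactor. This second result holds in $L^1$ with respect to $\lambda$, for degree distributions of finite second moment that are not concentrated on $\{0,2\}$. Fixed real arguments are not treated.

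## I. Introduction

The index of a symmetric matrix counts its eigenvalues below a threshold. For a Hessian it gives the number of unstable directions, which makes it a natural probe of disordered energy landscapes. In the Gaussian ensembles of $N\times N$ matrices its variance is of order $\ln N$ [1,2].

Sparse graphs behave differently. Metz and Stariolo [3] expressed the characteristic function of their index through a self-consistent distribution of resolvents, and deduced that the variance is $N\sigma^2(\lambda)$ to leading order. The same calculation, at imaginary argument, was later used for large deviations [4,5]. It requires a continuation in the number of replicas, a functional saddle point, a symmetry ansatz, and an exchange of the limit $N\to\infty$ with the removal of a regularizer.

We know of no earlier proof of these formulas, although several rigorous results are close. The limiting spectral distribution was described in [6]. Bordenave and Caputo [7] proved a large deviation principle for neighborhood statistics, which leads to variational problems over laws of rooted graphs. Central limit theorems are known for smoother spectral statistics [8,9] and for local graph statistics [10]. For unweighted regular graphs, eigenvalue rigidity [11] gives a much stronger variance bound than ours.

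In this paper we prove the formula of [3] at imaginary argument by two short estimates (Theorem 1). For the upper bound we compare adding a vertex with adding an edge, following the scheme of Aizenman, Sims and Starr [12]; see also [13]. For the lower bound we count graphs with prescribed neighborhoods, an idea taken from [7], whose theorem we do not need. Monotonicity in $\lambda$ then removes the regularizer outside a countable set of thresholds. Only a finite positive mean degree is assumed.

A limit of generating functions cannot simply be differentiated twice, so the variance needs its own argument (Theorem 2). We obtain it in $L^1(d\lambda)$, for degrees of finite second moment not concentrated on $\{0,2\}$. We use Lindeberg's replacement method, and we adapt the Jensen inequality argument of Aizenman, Sims and Warzel [14], with path weights of the kind used by Anantharaman and Sabri [15].

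Section II collects the linear algebra and section III defines the model. The two bounds are proved in section IV and combined in section V. Section VI treats the mean and the variance, and the last section lists what remains unproved.

## II. The general setting

Let $\mathcal K(\lambda)$ be the number of eigenvalues $\lambda_\alpha$ of a real symmetric matrix $A$ below $\lambda$. An eigenvalue equal to $\lambda$ counts one half, as in the logarithmic representation used in [3]. Then $\mathcal K(\lambda)$ is the limit as $\epsilon\to0^+$ of
$$K_z(A)=\frac1\pi\sum_\alpha\arg(\lambda_\alpha-z),\qquad z=\lambda-i\epsilon .$$
We also allow diagonal entries with nonnegative imaginary part. The arguments still lie in $(0,\pi)$. The resolvent $R=(z-A)^{-1}$ satisfies $\|R\|\le1/\epsilon$ and
$$\operatorname{Im}R_{xx}\ge\epsilon\sum_y|R_{xy}|^2. \tag{1}$$
Thus $R_{xx}$ lies in the compact disc $\mathbb D=\{u:\operatorname{Im}u\ge\epsilon|u|^2\}$. For points of $\mathbb D$ and real weights, put
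$$U_k=\frac1{z-\sum_{r=1}^kJ_r^2u_r},\qquad \theta(u)=\frac1\pi\arg\Big(-\frac1u\Big),\qquad \phi(u,u',J)=\frac1\pi\arg(1-J^2uu').$$
Since $J^2uu'$ is never a positive real number, $\phi$ is continuous, and
$$\theta(U_k)=\theta(U_{k-1})+\phi(U_{k-1},u_k,J_k). \tag{2}$$

Let $A^{(x)}$ be $A$ with row and column $x$ deleted. Our starting point is the identity
$$K_z(A)-K_z(A^{(x)})=\theta(R_{xx})\in(0,1). \tag{3}$$
Cramer's rule gives it modulo 2. It is exact when $x$ is decoupled, hence always exact by continuity. We need four further facts.

**(a) Bounded changes.** By (3), changing one row and column changes $K_z$ or $\mathcal K$ by at most 1.

**(b) Rank.** If $A-A'$ has rank $r$, so does $R-R'$. Hence $\sum_x|R_{xx}-R'_{xx}|\le2r/\epsilon$ and $\sum_{x,y}|R_{xy}-R'_{xy}|^2\le4r/\epsilon^2$.

**(c) Locality.** Suppose $\|A\|$ is bounded. The matrix $B=i(z-A)$ has real part at least $\epsilon$, so $\|1-sB\|<1$ uniformly for a small $s>0$, and $R=is\sum_j(1-sB)^j$. Thus $R$ is uniformly approximated in norm by polynomials in $A$. In particular, the ball of radius $D$ around $x$ determines row $x$ of $R$ up to an error $o_D(1)$, which vanishes as $D\to\infty$. Also, (1) keeps $R_{xx}$ away from zero.

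**(d) Local perturbations.** Let $V$ be a bounded perturbation supported on boundedly many vertices. The resulting change of $K_z$ is a Lipschitz function of the block of $R$ on those vertices. Indeed, if $R_s$ is the resolvent of $A+sV$, then
$$\partial_sK_z=-\tfrac1\pi\operatorname{Im}\operatorname{Tr}VR_s,\qquad R_s-R_s'=(1+sR_sV)(R-R')(1+sVR'_s).$$
With Schur's formula and (3), this gives three rules for bounded matrices and weights:

- Attaching a *lead* $(J,w)$ to $x$, which means adding $J^2w$ to $A_{xx}$, adds $\phi(R_{xx},w,J)$ to $K_z$.
- An edge $xy$ of weight $J$ adds $\phi(R_{xx},R_{yy},J)+O(|R_{xy}|)$.
- A new vertex joined to $x_1,\dots,x_k$ has resolvent $U_k$ and adds $\theta(U_k)$, where $u_r=R_{x_rx_r}$. Both errors are $O(\sum_{r\ne j}|R_{x_rx_j}|)$.

## III. Random graphs with prescribed degrees

We take a uniform simple graph with degrees $k_1,\dots,k_N$ and $M$ edges. The fraction of vertices of degree $k$ tends to $p_k$, and
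$$2M/N\to c=\sum_kkp_k\in(0,\infty).$$
It follows that any $o(N)$ vertices have total degree $o(N)$. The edges carry independent real weights of law $P$, and $A$ is the weighted adjacency matrix. Brackets denote the ensemble average. We call a model *finite* if the degrees are bounded and $P$ has finite support.

The configuration model gives vertex $i$ an ordered set of $k_i$ half-edges and matches all half-edges uniformly. Parallel weights add, and a loop contributes twice its weight. Conditioning on simplicity recovers the ensemble above. The next lemma, a standard switching argument (compare [16]), allows us to work in the configuration model until further notice.

**Lemma 1.** *For real $t$, the values of $\ln\langle e^{tK_z}\rangle$ in the two ensembles differ by $o(N)$. The same holds for $\mathcal K$.*

*Proof.* Let $Y_j$ be the contribution to the configuration average from multigraphs that need exactly $j$ edge deletions to become simple. Choose a loop or parallel edge $xy$. Then choose an oriented edge $x'y'$ with no endpoint equal or adjacent to $x$ or $y$. This condition excludes $o(N)$ edges, so there are at least $jM$ choices in all.

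Replacing the two edges by $xx'$ and $yy'$ lowers $j$ by one or two and changes $K_z$ by $O(1)$. The reverse step is determined by two half-edges at equal or adjacent vertices, so it has $o(N^2)$ choices. Hence $jY_j\le o(N)(Y_{j-1}+Y_{j-2})$, uniformly in $j$.

The polynomial $Y(s)=\sum_jY_js^j$ therefore obeys $Y'\le o(N)Y$ on $[0,1]$, and $Y(1)=e^{o(N)}Y(0)$. Divide by the same relation at $t=0$. ∎

We write $(p',P')\to(p,P)$ when $\sum_k(1+k)|p'_k-p_k|\to0$ and $P'\to P$ weakly.

**Lemma 2.** *Fix $z$ and real $t$. As $(p',P')\to(p,P)$, the values of $N^{-1}\ln\langle e^{tK_z}\rangle$ in the two models become arbitrarily close for all large $N$. If $P'\to P$ in total variation, this is uniform in $\lambda$ and $\epsilon\ge0$.*

*Proof.* Deleting two half-edges and joining their former partners keeps a matching uniform. The two graphs can thus be coupled to differ in $O(\sum_i|k_i-k_i'|)$ edges, and (a) applies.

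Changing the weights changes $K_z$ by at most $\sum_e\min(1,|J_e-J'_e|/\epsilon)$. Under a suitable coupling the terms are independent with small mean. Given $\delta$ and $L$, the sum exceeds $\delta N$ with probability at most $e^{-LN}$ once $P'$ is close enough to $P$. This suffices because $0\le K_z\le N$. For total variation, bound each term by the indicator of $J_e\ne J_e'$. ∎

## IV. The cavity approach

Fix $z$ and real $t$. Given a probability measure $W$ on $\mathbb D$, let $\mathbb E$ average over independent $u$'s of law $W$ and $J$'s of law $P$. Set
$$Z_k=\mathbb Ee^{t\theta(U_k)},\qquad Z_{\rm e}=\mathbb Ee^{t\phi(u,u',J)},\qquad \mathcal B(W)=\sum_kp_k\ln Z_k-\frac c2\ln Z_{\rm e}. \tag{4}$$
We call $W$ a *solution* if, for all continuous real $f$,
$$\int f\,dW=Z_{\rm e}\sum_k\frac{kp_k}{cZ_k}\,\mathbb E\big[f(U_{k-1})e^{t\theta(U_{k-1})}\big]. \tag{5}$$
These are eqs. (29)–(31) of [3]. In the notation used there, $t=i\mu$, $v=-u^*$, $U(\mu)^2=Z_{\rm e}$, and $(-v/u)^{\mu/2\pi}$ is read as $e^{t\theta(u)}$.

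All the $Z$'s lie in $[e^{-|t|},e^{|t|}]$, and (4) and (5) are jointly continuous in $(W,p,P)$. Since $W$ ranges over a compact space, approximate solutions accumulate only at solutions.

### A. The upper bound

Consider first a finite model with rational $p_k$. An *open graph* is a uniform partial matching that leaves $\ell$ half-edges unmatched. We call these its *ends*. For an end $a$ at vertex $x$ put $u_a=R_{xx}$, and let $\widehat W$ be the empirical law of the $u_a$. In this subsection, $o(1)$ refers to $N\to\infty$ followed by $\ell\to\infty$.

By (1), the resolvent entry between two random ends is $o(1)$ in mean square, for every graph. By (b), changing boundedly many edges changes $\widehat W$ by $o(1)$. Rule (d) now shows that, on average and up to $o(1)$:

- joining two random ends multiplies $e^{tK_z}$ by $Z_{\rm e}(\widehat W)$;
- attaching a new vertex to $k$ random ends multiplies it by $Z_k(\widehat W)$.

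The first operation produces a uniform open graph. The second produces one conditioned on the new vertex having no loop and no ends beyond those we prescribe. The excluded event has probability $O(\ell/N)$, even after weighting by $e^{tK_z}$. Indeed, whatever happens at that vertex, deleting it leaves a uniform open graph with $\ell+O(1)$ ends. By (a), the conditional averages of $e^{tK_z}$ therefore agree up to a bounded factor.

For continuous $\Psi$ write $[\Psi]=\langle e^{tK_z}\Psi(\widehat W)\rangle$. Let $[\Psi]_k$ be the same average with one vertex of degree $k$ removed from the degree sequence and with $\ell+k-2$ ends. Let $\simeq$ denote equality up to $o(1)[1]$. The graph with $\ell-2$ ends can be built by either operation, so
$$[\Psi Z_{\rm e}]\simeq[\Psi Z_k]_k. \tag{6}$$
Before weighting, a random end belongs to a vertex of degree $k$ with limiting probability $kp_k/c$. Inserting that vertex last gives
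$$\Big[\Psi\int f\,d\widehat W\Big]\simeq\sum_k\frac{kp_k}c\Big[\Psi\;\mathbb E f(U_{k-1})e^{t\theta(U_{k-1})}\Big]_k. \tag{7}$$

Let $\Delta_f(W)$ be the difference of the two sides of (5). Applying (6) to each term of (7) yields $[\Psi\Delta_f]\simeq0$. Choosing $\Psi=\Delta_f$ gives $[\Delta_f^2]\simeq0$. By compactness, solutions exist, and $\mathcal B(\widehat W)\le\mathcal B_{\max}+o(1)$ with weighted probability $1-o(1)$. Here $\mathcal B_{\max}$ is the maximum of $\mathcal B$ over solutions.

Choose $n$ so that all $np_k$ and $nc/2$ are integers, and grow the degree sequence in blocks of $n$ vertices. Start from a graph with $N$ vertices and $\ell$ ends. We can use up $nc$ ends either by attaching a block or by joining them in pairs. The ratio of the values of $\langle e^{tK_z}\rangle$ at sizes $N+n$ and $N$, both with $\ell-nc$ ends, is thus
$$\frac{[\prod_kZ_k^{np_k}]}{[Z_{\rm e}^{nc/2}]}+o(1)\le e^{n\mathcal B_{\max}}+o(1).$$
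Multiply these ratios and close the remaining ends using (a). This proves
$$\limsup_{N\to\infty}\frac1N\ln\langle e^{tK_z}\rangle\le\mathcal B_{\max}. \tag{8}$$
Lemma 2 and compactness extend (8), and the existence of solutions, to every model.

### B. The lower bound

Let $W$ be any solution in a finite model. We count graphs whose neighborhoods have the statistics dictated by $W$.

The weights on the right of (5) define a probability law for $(k,(J_r,u_r)_{r<k})$, under which $U_{k-1}$ has law $W$. Grow an ordered weighted tree as follows. Give the root a mark of law $W$. Give each vertex of mark $u$ offspring drawn from this law conditioned on $U_{k-1}=u$. The law $\mathcal W$ of the tree satisfies (5) with trees in place of marks. By (c), the unmarked truncation at depth $D$ determines the root mark up to $o_D(1)$.

Define laws for a star with $k$ branches and for an edge with two branches:
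$$\varrho_k=\frac{e^{t\theta(U_k)}}{Z_k}(P\otimes\mathcal W)^{\otimes k},\qquad \varrho_{\rm e}=\frac{e^{t\phi}}{Z_{\rm e}}\,P\otimes\mathcal W\otimes\mathcal W.$$
Choose $k$ with probability $kp_k/c$ and view a star from one of its edges. By (2) and (5), what we see has law $\varrho_{\rm e}$, which is symmetric in its two branches. Put $\bar\theta=\sum_kp_k\mathbb E_{\varrho_k}\theta(U_k)$ and $\bar\phi=\mathbb E_{\varrho_{\rm e}}\phi$. Now erase the marks and truncate all branches at depth $D$, so that these laws have finite support.

A *labeling* assigns a weight $J_a$ and a truncated tree $\alpha_a$ to every half-edge $a$. Let $\beta_a$ be the truncated tree formed by the other labels at the same vertex. The *type* of $a$ is $(J_a,\alpha_a,\beta_a)$, and its reverse is $(J_a,\beta_a,\alpha_a)$. A weighted matching is *compatible* if it pairs reverse types and uses the weights $J_a$.

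In a compatible matching, induction on the depth shows that $\alpha_a$ is the truncated tree of nonbacktracking walks beyond $a$. Hence a weighted matching is compatible with at most one labeling.

Consider the labelings in which each star occurs $Np_k\varrho_k+O(1)$ times and each type occurs an even number of times, as often as its reverse. Such counts exist within the support of the $\varrho_k$. Indeed, the balance conditions are homogeneous integer linear equations solved by $p_k\varrho_k$, and their even solutions form a full lattice in the solution space. This rounding alters $o(N)$ degrees, which is harmless by the proof of Lemma 2.

Let $\mathsf H$ denote entropy, and put $\gamma=\mathbb E_{\varrho_{\rm e}}\ln P(J)$ and $\omega=\mathbb E_{\varrho_{\rm e}}\ln\mathcal W(\alpha)$. By Stirling's formula there are $\exp[N\sum_kp_k\mathsf H(\varrho_k)+o(N)]$ labelings. Each is compatible with the random graph with probability $\exp[M\gamma-M\mathsf H(\varrho_{\rm e})+o(N)]$. The definitions give
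$$\sum_kp_k\mathsf H(\varrho_k)=\sum_kp_k\ln Z_k-t\bar\theta-c\gamma-c\omega+o_D(1),$$
$$\mathsf H(\varrho_{\rm e})=\ln Z_{\rm e}-t\bar\phi-\gamma-2\omega+o_D(1).$$
The terms $\gamma$ and $\omega$ cancel. The total probability of the compatible graphs is therefore
$$\exp N\Big[\mathcal B(W)-t\Big(\bar\theta-\frac c2\bar\phi\Big)+o_D(1)+o(1)\Big]. \tag{9}$$

It remains to find $K_z$ on these graphs. Every occurring type has order $N$ half-edges, so a uniform compatible matching contains $j$ given pairs with probability $O(N^{-j})$. Thus at least half of these matchings have only $O(1)$ cycles of length at most $2D+2$.

In such a graph, let $w_a$ be the root resolvent of the full nonbacktracking tree beyond $a$. Replace the edges $\{a,b\}$, one at a time, by the leads $(J_a,w_a)$ at $a$ and $(J_a,w_b)$ at $b$. The $w$'s obey the tree recursion. So, by (c), away from short cycles the resolvent block at the two endpoints, with the edge absent, is $\operatorname{diag}(w_b,w_a)+o_D(1)$.

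By (d), the edge contributes $\phi(w_a,w_b,J_a)+o_D(1)$ and its two leads contribute twice as much. At the end only isolated vertices remain, each contributing $\theta(U_k)$. Hence the original graph has
$$K_z=N\Big[\bar\theta-\frac c2\bar\phi+o_D(1)+o(1)\Big].$$
Combine this with (9) and let $D\to\infty$:
$$\liminf_{N\to\infty}\frac1N\ln\langle e^{tK_z}\rangle\ge\mathcal B(W). \tag{10}$$

## V. The generating function of the index distribution

**Theorem 1.** *Consider the simple graphs of section III, with $0<c<\infty$ and any weight law $P$.*

*(i) For every real $t$ and every $z=\lambda-i\epsilon$ with $\epsilon>0$, there is a solution $W_{t,z}$ of (5) such that $N^{-1}\ln\langle e^{tK_z}\rangle\to\mathcal B(W_{t,z})$. In a finite model it is a solution that maximizes $\mathcal B$. In general it is any limit point of such maximizers along finite models tending to $(p,P)$.*

*(ii) For every $\lambda$ outside a countable set and every real $t$,*
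$$\lim_{N\to\infty}\frac1N\ln\big\langle e^{t\mathcal K(\lambda)}\big\rangle=\lim_{\epsilon\to0^+}\Big[\sum_kp_k\ln Z_k(W_{t,z})-\frac c2\ln Z_{\rm e}(W_{t,z})\Big]. \tag{11}$$

*(iii) If $P$ has a density, (11) holds for every $\lambda\ne0$. If the weights are integers, it holds for every $\lambda$.*

*Proof.* (i) Equations (8) and (10) settle finite models. Lemma 2 and compactness give the general case, and Lemma 1 passes to simple graphs.

(ii) For $\delta>0$,
$$\mathcal K(\lambda-\delta)-N\epsilon/\delta\le K_z\le\mathcal K(\lambda+\delta)+N\epsilon/\delta. \tag{12}$$
Let $\overline\Phi(\lambda)$ and $\underline\Phi(\lambda)$ be the upper and lower limits on the left of (11). For $t>0$, part (i) and (12) give
$$\overline\Phi(\lambda-\delta)\le\liminf_{\epsilon\to0}\mathcal B(W_{t,z})\le\limsup_{\epsilon\to0}\mathcal B(W_{t,z})\le\underline\Phi(\lambda+\delta).$$
For $t<0$, exchange $\lambda+\delta$ and $\lambda-\delta$. Thus (11) holds wherever the two monotone functions $\overline\Phi,\underline\Phi$ are continuous. Discard their discontinuities for rational $t$. This is enough, since all the quantities are 1-Lipschitz in $t$.

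(iii) Rescaling $\lambda\ne0$ amounts to rescaling the weights. If $P$ has a density, this is continuous in total variation, so Lemma 2 gives the required continuity.

For integer weights we use the arithmetic argument behind Lück approximation [17]. By Lemma 2 we may take the model finite, so that $\|A\|$ is bounded. It suffices to show that, given $\delta$, fewer than $\delta N$ eigenvalues satisfy $0<|\lambda_\alpha-\lambda|<\eta$ once $\eta$ is small, uniformly in the graph.

The product of the nonzero numbers $|\lambda_\alpha-\lambda_\beta|$ over ordered pairs is a positive integer. So only $O(N^2/|\ln\eta|)$ of them are below $2\eta$. If the claim failed, the punctured interval would contain an eigenvalue of multiplicity at least $\delta N/2$. That eigenvalue is an algebraic integer of degree at most $2/\delta$ with bounded conjugates. There are finitely many such numbers, and none lies in the punctured interval for small $\eta$. ∎

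## VI. Statistical properties of the index

From now on $t=0$. Let $W_0$ be the limiting law of $u_a$ at an end of an open graph with two ends. We check below that it exists and solves (5). With all $u$'s drawn from $W_0$, set
$$m(z)=\sum_kp_k\mathbb E\theta(U_k)-\frac c2\mathbb E\phi,\qquad \sigma^2(z)=\sum_kp_k\operatorname{Var}\theta(U_k)-\frac c2\operatorname{Var}\phi. \tag{13}$$

**Theorem 2.** *Consider the simple graphs of section III, with any weight law. Assume that $p_0+p_2<1$ and $N^{-1}\sum_ik_i^2\to\sum_kk^2p_k<\infty$. Then the limits $m(\lambda)$ and $\sigma^2(\lambda)$ of (13) as $\epsilon\to0^+$ exist for almost every $\lambda$. For every bounded interval $I$ and real $\zeta$,*
$$\frac{\langle\mathcal K\rangle}N\to m(\lambda),\qquad \frac{\operatorname{Var}\mathcal K}N\to\sigma^2(\lambda),\qquad \Big\langle e^{i\zeta(\mathcal K-\langle\mathcal K\rangle)/\sqrt N}\Big\rangle\to e^{-\zeta^2\sigma^2(\lambda)/2} \tag{14}$$
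*in $L^1(I,d\lambda)$.*

The second moment is used only to pass from the configuration model to simple graphs.

Generate the matching by ordering the half-edges at random and pairing consecutive ones. The weights are independent marks on the positions. A *move* transposes two random positions or, with equal probability, resamples the marks at one position. Random transpositions of $n$ objects have spectral gap $2/n$ [18]. Together with the Efron–Stein inequality, this gives
$$\operatorname{Var}F\le CN\big\langle(F-F^{\rm move})^2\big\rangle. \tag{15}$$
By (a) and Azuma's inequality, $K_z$ and $\mathcal K$ have uniformly sub-Gaussian fluctuations on the scale $\sqrt N$. Convergence in law therefore implies convergence of moments.

### A. The regularized index

We first prove (14) for $K_z$ at fixed $z$. Suppose the degrees and weights are bounded. Neighborhoods converge to a Galton–Watson tree. By (c), its root resolvent is insensitive to leads attached at large depth. So $W_0$ exists and is the only solution of (5).

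Leave the first $n$ positions unmatched, with $n$ even, and attach to them independent leads of law $P\otimes W_0$. Let $F_n$ be the resulting value of $K_z$. Then $F_0=K_z(A)$, while $F_{2M}$ is a sum of independent variables $\theta(U_{k_i})$. We show that $F_n$ has nearly the law of $F_{n-2}$ plus an independent copy of $\phi$.

Fix $\delta>0$ and take $n\ge\delta N$. For an end $a$ with lead $(J_a,w_a)$, let $u_a$ be the resolvent at its vertex with that lead removed. By (c) and the law of large numbers for neighborhoods, the empirical law of $(u_a,J_a,w_a)$ tends in probability to $W_0\otimes P\otimes W_0$, uniformly in $n$.

Pick two ends $a,b$, at vertices $x,y$, and fresh variables $J,J',w,w'$. Replacing the two leads by fresh ones preserves the law of $F_n$ and adds
$$X=\phi(u_a,w,J)+\phi(u_b,w',J')-Y+O(|R_{xy}|),$$
where $Y=\phi(u_a,w_a,J_a)+\phi(u_b,w_b,J_b)$. Replacing them instead by an edge, and adding an independent copy of $\phi$, adds
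$$X'=\phi(u_a,u_b,J)+\phi(w,w',J')-Y+O(|R_{xy}|).$$

Condition on the current graph and leads. The second moments of $X$ and $X'$ agree in the limit. In both cases the first two terms become independent copies of $\phi$, and their sum has the same covariance with $Y$.

For the first moments, (c) and Cauchy–Schwarz give $\sum_y|R_{xy}|=o(\sqrt N)$. So the conditional mean of $X'-X$ is $\Gamma+o(N^{-1/2})$, where
$$\Gamma=\iint\mathbb E_J\phi(u,u',J)\;d(\widehat W-W_0)(u)\;d(\widehat W-W_0)(u').$$
By (b), a move changes the $u_a$ by $O(1)$ in total. The kernel is smooth and $\widehat W\to W_0$, so a move changes $\Gamma$ by $o(1/N)$ in root mean square. Then (15) gives $\operatorname{Var}\Gamma=o(1/N)$. Hence the conditional mean of $X'-X$ is a deterministic $o(1)$ plus an error $o(N^{-1/2})$ in $L^1$.

Let $\chi_n$ and $\chi_\phi$ be the centered characteristic functions of $F_n$ and $\phi$ at $\zeta/\sqrt N$. A second-order Taylor expansion now yields
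$$\chi_{n-2}\,\chi_\phi=\chi_n+o(1/N),\qquad \langle F_{n-2}\rangle+\mathbb E\phi=\langle F_n\rangle+o(1).$$
Iterate from $n=2M$ down to $n\approx\delta N$. The ordinary central limit theorem gives (14) for this last $F_n$, with $c-\delta$ in place of $c$ in (13).

One estimate removes both $\delta$ and the boundedness assumption. Given a general model, erase its large weights, split its vertices of large degree into leaves, and open the first $\delta N$ positions. After padding with isolated vertices, this changes the matrix by a rank that is an arbitrarily small fraction of $N$, with high probability.

Except with small probability, a move adds the same perturbation to both matrices. By (b), their resolvent blocks on its support are then close. By (d) and (15), the difference of the two values of $K_z$ has variance at most an arbitrarily small multiple of $N$. Fact (a) controls its mean. Fact (b) also shows that $W_0$ exists and is the limit of its truncated versions, so it solves (5). This proves (14) for $K_z$ in every model.

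### B. Approaching the real axis

We must now reduce $\epsilon$ below $N^{-1/2}$. Take $\lambda$ uniform on $I$ and let $\epsilon_N\to0$, with $\epsilon_N\ge N^{-2/3}$. Independently of the graph, run the random walk
$$z_0=\lambda-i\epsilon_N,\qquad z_{j+1}=z_j+\tfrac12|\operatorname{Im}z_j|\,e^{i\vartheta_j},$$
with independent uniform angles. Harmonic functions of $z_j$ are martingales. Let $z_*$ be the first point with $|\operatorname{Im}z_*|<N^{-2/3}$. Since $\ln|\operatorname{Im}z_j|$ has negative drift, this takes $O(\ln N)$ steps with high probability. Moreover, $z_*-\lambda$ is independent of $\lambda$ and tends to zero in probability.

**Lemma 3.** *Assume $p_0+p_2<1$. In an open graph with a fixed number of ends, joining two random ends changes $K_{z_*}-K_{z_0}$ by $o(1)$ in probability.*

*Proof. Step 1: bounds along the walk.* For a real unit vector $\psi$, put $f=\psi^TR\psi$. The function $\operatorname{Re}\sqrt{-if}$ is harmonic and at least $\sqrt{|f|/2}$. Its integral over $I-i\epsilon$ is bounded uniformly in $\epsilon$, by the Poisson formula at $-i-i\epsilon$, where $|f|\le1$.

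Doob's inequality and polarization show that $\sup_j|R_{xy}(z_j)|$ is tight, for vertices chosen independently of $\lambda$ and the walk. By Schur's formula, so is $\sup_j|1/R_{xx}(z_j)|$ at a random vertex or end.

Let $S(z)=N^{-1}\sum_x\min(1,\operatorname{Im}R_{xx}(z))$, and take an independent $\xi$ uniform on $(0,1)$. Stop the walk when $S(z_j)<\xi$ or at $z_*$, whichever comes first, and call the stopping point $z'$. If $S(z_0)>\xi$, Harnack's inequality gives $S(z')\ge\xi/3$. By (b), a change of bounded rank alters $S$ by $O(N^{-1/3})$ along the walk. It therefore alters $z'$ with probability $o(1)$.

The entry $R_{xy}$ between two random ends tends to zero in probability at $z_0$, $z'$ and $z_*$. To see this, start from a graph in which $x$ carries an end, and create the end at $y$ by deleting a random edge. Before the deletion, (1) and tightness show that only $o(N)$ entries of row $x$ exceed any given size. The random edge avoids these vertices with high probability. The resolvent identity and tightness give the claim after the deletion. Joining spare ends reduces their number to any desired value.

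*Step 2: the limiting recursion.* Order the ends at random. Pass to a subsequence along which $\lambda$, $\xi$, $S(z_0)$, $S(z')$ and the triples $(u_a(z_0),u_a(z'),u_a(z_*))$ converge jointly in law, for each even number of ends. Call the limits $\lambda,\xi,s,s'$ and $(u_a,u'_a,u''_a)$. The $u$'s are finite, nonzero points of the closed upper half-plane.

By step 1, joining ends or attaching a vertex to ends leaves all remaining variables unchanged in the limit. So the limits form one infinite exchangeable sequence, whose law is unaffected by removing a vertex of fixed degree. By de Finetti's theorem, the pairs $(u_a,u_a')$ are conditionally independent with a random common law $\Pi$, given $\Pi,\lambda,\xi,s,s'$.

Form $U_k,U'_k$ from these pairs, with common weights and with $z$ replaced by $\lambda$. Inserting the vertex of a random end last, as in (7), shows that
$$(U_{k-1},U'_{k-1})\text{ has conditional law }\Pi\text{ when }k\text{ has law }kp_k/c. \tag{16}$$
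Inserting a uniformly chosen vertex last shows that
$$s=\sum_kp_k\mathbb E_\Pi\min(1,\operatorname{Im}U_k),\qquad s'=\sum_kp_k\mathbb E_\Pi\min(1,\operatorname{Im}U'_k). \tag{17}$$

*Step 3: martingale identities.* All powers of $\ln u_a(z_j)-\ln u_a(z_0)$ are martingales starting at zero. The imaginary part of this difference is bounded by $\pi$, so its second and fourth powers give a uniform $L^4$ bound. We may therefore stop and pass to the limit. With $L=\ln u_1'-\ln u_1$,
$$\mathbb E[gL]=\mathbb E[gL^2]=0 \tag{18}$$
for every bounded measurable function $g$ of $\lambda,\xi,s,u_1,u_2,\dots$. The same holds with $u''_1$ in place of $u_1'$.

When $u_1$ is real, its sign determines the sign of $\operatorname{Im}L$. The first identity then forces $\operatorname{Im}L=0$, and the second forces $L=0$. Thus $u=u'=u''$ whenever $u$ is real. By (16) and (17), this covers the event $s=0$.

*Step 4: equality in Jensen's inequality.* Work on the event $s>\xi$, where $s'>0$ too. By (17), the $\Pi$-probabilities that $u$ and $u'$ are real are both less than one. By (16), both solve
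$$q=\sum_k\frac{kp_k}c\,[b+(1-b)q]^{k-1},\qquad b=P(\{0\}).$$
The right side is convex and fixes $q=1$. It is not the identity, because $p_0+p_2<1$. So there is at most one root below one, and its existence requires $b<1$ and $p_k>0$ for some $k\ge3$. By step 3, $u$ and $u'$ are therefore real simultaneously. Otherwise the ratio $h(u)=\operatorname{Im}u'/\operatorname{Im}u$ lies in $(0,\infty)$.

Take a star whose degree has law $p_k$. Put $a_r=J_r^2\operatorname{Im}u_r$, and let $v_r,v'_r$ be the values of $U_{k-1},U'_{k-1}$ formed without branch $r$. Taking imaginary parts gives
$$h(v_r)=\Big|\frac{v'_r}{v_r}\Big|^2\bar h_r,\qquad \bar h_r=\frac{\sum_{j\ne r}a_jh(u_j)}{\sum_{j\ne r}a_j}. \tag{19}$$
Define a measure on stars with two distinguished branches by
$$\nu[\,\cdot\,]=\mathbb E\Big[1_{s>\xi}\sum_{r\ne j}|U_k|^2a_ra_j\,(\cdot)\Big].$$
The weight is symmetric in $r$ and $j$. Its sum over $j\ne r$ is $\kappa(J_r,u_r,v_r)$, where
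$$\kappa(J,u,v)=\frac{J^2\operatorname{Im}u\,\operatorname{Im}v}{|1-J^2uv|^2}\le\frac14 .$$
So $\nu$ is finite. By (16) and the symmetry of $\kappa$ in $u$ and $v$, the variables $h(v_r)$ and $h(u_j)$ have the same law under $\nu$. With $y=h(u_j)/\bar h_r$, eq. (19) reads
$$\ln h(v_r)-\ln h(u_j)=2\ln|v'_r/v_r|-\ln y. \tag{20}$$

The first term on the right is integrable. Its integral is zero by (16) and (18), with $g=1_{s>\xi}\,\mathbb E_J\kappa(J,u_2,u_1)$. Also $\nu[y]=\nu[1]$ and $-\ln y\ge1-y$, so (20) has an integrable negative part.

A difference of two identically distributed variables with integrable negative part has integral zero: truncate both variables and use monotone convergence. Hence
$$\nu[\,y-1-\ln y\,]=0,$$
which forces $y=1$.

Thus the ratios $h(u_j)$ agree on branches with $a_j>0$ whenever there are at least three such branches. Given $\Pi$, these ratios are independent and identically distributed, so $h$ is constant. Equation (19) now gives $|u'|=|u|$, and the second identity in (18) gives $u'=u$.

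By (17), $s'=s>\xi$. So the walk was not stopped early, and $u''=u$. Since $\xi$ is independent of $(s,u,u'')$, we conclude that $u''=u$ on all of $\{s>0\}$.

*Step 5: the added edge.* By (3), joining ends 1 and 2 changes $K_{z_0}$, in the limit, by
$$\theta\Big(\frac{u_1}{1-J^2u_1u_2}\Big)-\theta(u_1).$$
The denominator is nonzero by tightness, and $\theta$ is continuous on the closed half-plane minus the origin. Since $u''=u$, the change of $K_{z_*}$ has the same limit. ∎

### C. The index distribution

We can now prove Theorem 2. By Montel's theorem there is a random holomorphic function $u(z)$ having law $W_0$ at each $z$. Built from independent copies of it, $\theta(U_k)$ and $\phi$ are bounded harmonic functions. Fatou's theorem on boundary values shows that $m(\lambda)$ and $\sigma^2(\lambda)$ exist almost everywhere.

Let $\epsilon_N\to0$ slowly enough that subsection A gives (14), in $L^1(I)$, with $K_{z_0}$ in place of $\mathcal K$. The graphs before and after a move both arise from one open graph by at most two joins. Lemma 3 and (15) therefore show that $K_{z_*}-K_{z_0}$ has variance $o(N)$, on average over $\lambda$ and the walk.

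Put $\lambda_*=\operatorname{Re}z_*$. An eigenvalue contributes at most $\min(1,N^{-2/3}/|\lambda_\alpha-\lambda_*|)$ to $|\mathcal K(\lambda_*)-K_{z_*}|$. Integrating over $\lambda$, we get
$$\mathbb E\,\big\langle|\mathcal K(\lambda_*)-K_{z_*}|\big\rangle=O(N^{1/3}\ln N)=o(\sqrt N).$$
So $\mathcal K(\lambda_*)$ and $K_{z_0}$ have the same fluctuations to leading order. The law of $\lambda_*$ tends to that of $\lambda$ in total variation, and $\sigma^2(\lambda_*)-\sigma^2(\lambda)\to0$ by continuity of translations in $L^1$. This proves the last two limits in (14). The first follows from (12) and subsection A.

For simple graphs we use Janson's results [19, eq. (1.3), Theorems 2.1 and 3.2]. Suppose $\sum_ik_i=\Theta(N)$, $\sum_ik_i^2=O(N)$ and $\max_ik_i=o(\sqrt N)$, as our hypotheses imply. Then the probability of simplicity is bounded below. Moreover, the two ensembles can be coupled so that, with probability tending to one, they differ by a tight number of switchings. The coupling and (a) transfer the limit law, while the lower bound preserves the sub-Gaussian tails. ∎

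### D. Regular and Poisson degrees

For $p_k=\delta_{k,c}$, eq. (13) gives the expressions of [3] for regular graphs with arbitrary weights. If the weights are constant, $W_0$ is a point mass and $\sigma^2=0$. If the weights are integers and $\lambda=0$, the tree resolvents are purely imaginary for any degree distribution, and (11) equals $t/2$, again as in [3].

For Poisson $p_k$, the Erdős–Rényi variance displayed in [3] exceeds (13) by $\operatorname{Var}_k[\mathbb E\theta(U_k)]-\frac c2(\mathbb E\phi)^2$. We attribute this term to fluctuations of the degree sequence. These are absent from the ensemble in which the general formula of [3] is derived, and for that ensemble the prefactor is (13).

## VII. Final remarks

The generating function of the index follows from one identity, eq. (3). Adding vertices and edges yields the self-consistent equation and the upper bound, and counting labelings yields the lower bound. The argument also selects a solution when there are several. Theorem 1 covers every threshold for unit weights and every nonzero threshold for Gaussian weights, the two cases studied numerically in [3].

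Three points of [3] are not established here.

1. We treat the characteristic function at imaginary $\mu$ and at real $\mu$ of order $N^{-1/2}$, but not at fixed real $\mu$. There, (5) involves complex measures, and a choice of solution and of branches would have to be specified.
2. The variance converges in $L^1(d\lambda)$, under the hypotheses of Theorem 2. We prove nothing about it at an individually prescribed threshold, including the logarithmic growth suggested at $\lambda=0$.
3. The positivity and the shape of $\sigma^2(\lambda)$ were found numerically in [3], and we have not studied them.
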